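# A sharp RIC–ROC condition and tight error bounds for weighted $\ell_r-\ell_1$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse recovery by minimizing $\|z\|_r^r-\alpha\|z\|_1^r$ under a residual constraint, where $0<r\le1$, $0\le\alpha\le1$ and $(r,\alpha)\ne(1,1)$. Huang and Zhang proved stable recovery when the restricted isometry constant (RIC) and the restricted orthogonality constant (ROC) satisfy $\delta_s+\nu(s)\theta_{s,s}<1$. Their factor $\nu(s)$ is at least $2^{1/r-1}$, and for $\alpha>0$ it grows with the ambient dimension. We prove that the sharp condition
$$\delta_s+\theta_{s,s}<1$$
is sufficient, with explicit dimension-free error constants. The bound holds for every feasible point whose objective value does not exceed that of the signal. For fixed values $0<\theta_{s,s}\le2\delta_s$, both constants are attained in this class as $s\to\infty$. Global minimizers attain the approximation constant in the same limit, and the noise constant up to an absolute factor. The noise constant has order $g^{-1/2}+r\sqrt{\theta_{s,s}}/g$, where $g=1-\delta_s-\theta_{s,s}$. For $r=1$, both constants improve those of Cai and Zhang for $\ell_1$ minimization.

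**Key words.** Compressed sensing; Weighted $\ell_r-\ell_1$ minimization; Restricted isometry constant; Restricted orthogonality constant; Error bounds

## 1 Introduction

Compressed sensing [1, 2] seeks to estimate a sparse or nearly sparse vector $x\in\mathbb R^n$ from
$$y=Ax+e,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ is known, $m$ is typically much smaller than $n$, and $e$ is noise. The classical estimator minimizes the $\ell_1$ norm among vectors consistent with the data. Zhou and Yu [3] proposed the non-convex alternative
$$\min_{z\in\mathbb R^n}\ P(z):=\|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|Az-y\|_2\le\epsilon.\tag{1.2}$$
In this model we always assume $0<r\le1$, $0\le\alpha\le1$ and $(r,\alpha)\neq(1,1)$. It is $\ell_r$ minimization when $\alpha=0$, and $\ell_1$ minimization when $r=1$.

Our guarantees use the constants of Candès and Tao [1]. A vector is $s$-sparse if it has at most $s$ nonzero entries.

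**Definition 1.1.** *Let $1\le s\le n/2$. The RIC $\delta_s$ and the ROC $\theta_{s,s}$ of $A$ are the least numbers such that*
$$(1-\delta_s)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta_s)\|u\|_2^2,\qquad|\langle Au,Av\rangle|\le\theta_{s,s}\|u\|_2\|v\|_2$$
*for all $s$-sparse $u,v$ with disjoint supports.*

Cai and Zhang [4] proved that $\ell_1$ minimization is stable if $\delta_s+\theta_{s,s}<1$, and that no method permits a larger right-hand side. For (1.2), the closest result is that of Huang and Zhang [5], who require
$$\delta_s+\nu(s)\theta_{s,s}<1,\qquad\nu(s)=2^{\frac1r-1}+\frac{2^{\frac2r-2}\alpha^{\frac1r}(1+2^{\frac2r-2})^{\frac12}\sqrt n}{s^{\frac1r-\frac12}-2^{\frac3r-3}\alpha^{\frac1r}\sqrt n}.\tag{1.3}$$
Their argument needs the denominator to be positive, which bounds $n$ in terms of $s$ whenever $\alpha>0$.

Other guarantees for (1.2) use higher-order isometry constants or null space properties [3, 6, 7], or mutual coherence [8]. RIC–ROC conditions are also known for $\ell_1-\ell_2$ minimization [9] and for a ratio penalty [10]. For exactly sparse signals without noise, the $\ell_1$ null space property implies recovery by $\ell_r$ minimization [11] and by a class of symmetric concave penalties [12]. In particular, the threshold for exact recovery is known when $\alpha=0$.

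We replace $\nu(s)$ by $1$ for all $n,s,r,\alpha$. We then determine the best error constants under this condition, in the large-$s$ sense of Theorem 3.2. The main new tool is Lemma 2.2, a quadratic lower bound on $\|Ah\|_2^2$ for arbitrary $h$. The proofs in [4, 5] test $Ah$ against the $s$ largest entries of $h$ only, and Lemma 2.2 recovers information that this step discards.

Section 2 proves the lemmas. Section 3 states the results and compares them with earlier work. Section 4 proves the theorems, and Section 5 concludes.

## 2 Preliminaries

For an index set $I$, the vector $u_I$ agrees with $u$ on $I$ and vanishes elsewhere, and $\mathbf 1_I$ is the indicator vector of $I$. A *leading set* of $u$ consists of $s$ indices of entries of largest modulus. We write $t_+=\max(t,0)$.

Fix numbers $\delta\ge\delta_s$ and $\theta\ge\theta_{s,s}$ with $\theta>0$ and $\delta+\theta<1$. Put
$$a=1-\delta,\qquad g=a-\theta>0,\qquad\beta=a/\theta>1,$$
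and
$$\psi_k(X)=\frac{(X-1)_+}{\sqrt{X^2+k}},\qquad\Lambda=\min_{1\le k\le\beta}\Big\{\theta(\beta-k)+\theta k\,\psi_k(k^{1/r})^2\Big\}.\tag{2.1}$$
Each $\psi_k$ is nondecreasing on $[0,\infty)$. The expression in braces is positive and equals $g$ at $k=1$, so $0<\Lambda\le g$.

We measure tails with the $s$-support norm [13], in the variational form of [14]:
$$N(v)^2=\min\Big\{\sum_j\frac{v_j^2}{\pi_j}:\ 0\le\pi_j\le1,\ \sum_j\pi_j\le s\Big\}.\tag{2.2}$$
Here $0/0=0$, and $t/0=\infty$ for $t>0$. The objective is lower semicontinuous and jointly convex. Hence the minimum is attained, and $N^2$ is finite, convex and continuous. Also, $N$ is invariant under permutations and sign changes, and $N(v)\ge\|v\|_2$.

Parts (a) and (b) of the first lemma restate the sparse decomposition techniques of Cai and Zhang [4, 15] and of Zhang and Li [16].

**Lemma 2.1.** *Let $v\ne0$.*

*(a) If $u$ is $s$-sparse and its support is disjoint from that of $v$, then $|\langle Au,Av\rangle|\le\theta\|u\|_2N(v)$.*

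*(b) If $\|v\|_\infty\le\rho$ and $\|v\|_r^r\le s\rho^r$, then $N(v)^{2-r}\le(\rho\sqrt s)^r\|v\|_2^{2-2r}$.*

*(c) If $\pi$ is optimal in (2.2) and $|v_j|=\|v\|_\infty$, then $|v_j|/\pi_j\ge N(v)/\sqrt s$.*

*Proof.* (a) An optimal $\pi$ is a convex combination of indicators of sets of size at most $s$. So there is a random set $J$ with $|J|\le s$ and $\Pr(j\in J)=\pi_j$. Put $V_j=v_j/\pi_j$ on $J$ and $V_j=0$ elsewhere. Then $\mathbb EV=v$ and $\mathbb E\|V\|_2^2=N(v)^2$. Thus $|\langle Au,Av\rangle|\le\theta\|u\|_2\,\mathbb E\|V\|_2\le\theta\|u\|_2N(v)$.

(b) Take $\pi_j=(|v_j|/\rho)^r$. Hölder's inequality gives
$$N(v)^2\le\rho^r\sum_j|v_j|^{2-r}\le\rho^r\big(\|v\|_2^2\big)^{\frac{2-2r}{2-r}}(s\rho^r)^{\frac r{2-r}}.$$
Raise this to the power $(2-r)/2$.

(c) Suppose $|v_i|/\pi_i>|v_j|/\pi_j$ for some $i$. Then $\pi_i<\pi_j\le1$, and moving a little weight from $\pi_j$ to $\pi_i$ decreases the objective. This is impossible. Therefore $N(v)^2=\sum_i\pi_i(v_i/\pi_i)^2\le s(v_j/\pi_j)^2$. □

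The second inequality of the next lemma is our main tool.

**Lemma 2.2.** *Let $S$ be a leading set of $h\in\mathbb R^n$, and put $X=\|h_S\|_2$ and $Z=N(h_{S^c})$. Then*
$$\sqrt a\,\|Ah\|_2\ge aX-\theta Z,\tag{2.3}$$
$$\|Ah\|_2^2\ge(a+\theta)\|h\|_2^2-\theta(X+Z)^2.\tag{2.4}$$

*Proof.* The quantities $X=X(h)$ and $Z=Z(h)$ do not depend on the choice of leading set, and they are continuous in $h$. By Lemma 2.1(a), every leading set $I$ satisfies
$$\langle Ah_I,Ah\rangle\ge\|Ah_I\|_2^2-\theta XZ\ge aX^2-\theta XZ.\tag{2.5}$$
For $h\neq0$, this gives $\|Ah\|_2\ge\|Ah_I\|_2-\theta XZ/\|Ah_I\|_2$. Since $\|Ah_I\|_2\ge\sqrt aX$, inequality (2.3) follows.

For (2.4), consider the continuous function
$$F(h)=\|Ah\|_2^2-(a+\theta)\|h\|_2^2+\theta\big(X(h)+Z(h)\big)^2,$$
which is homogeneous of degree two. Suppose that its minimum on the unit sphere is $-\lambda<0$, attained at $h$. After permuting the columns of $A$ and changing their signs, we may assume $h_1\ge\dots\ge h_n\ge0$. Since $F\ge0$ on $s$-sparse vectors, we have $h_{s+1}>0$.

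Let $U=\{j:h_j>h_s\}$ and $W=\{j:h_j=h_s\}$. The average of $h_I$ over all leading sets $I$ is
$$d=h_U+\frac{s-|U|}{|W|}\,h_W.$$
Averaging over $I$ and using (2.5), we get
$$\langle d,h\rangle=X^2,\qquad\langle Ad,Ah\rangle\ge aX^2-\theta XZ.\tag{2.6}$$

For small $\tau>0$, the vector $h^\tau=h-\tau d$ is still nonnegative and nonincreasing. So $S=\{1,\dots,s\}$ is a leading set of $h^\tau$. Let $\pi$ be optimal in (2.2) for $h_{S^c}$. Using the same $\pi$ for $h^\tau_{S^c}$ gives
$$X(h^\tau)=X-\tau\sum_{j\le s}\frac{d_jh_j}{X}+O(\tau^2),\qquad Z(h^\tau)\le Z-\tau\sum_{j>s,\ j\in W}\frac{d_jh_j}{\pi_jZ}+O(\tau^2).$$
In the last sum, $h_j=h_s=\|h_{S^c}\|_\infty$. Lemma 2.1(c) therefore gives $h_j/(\pi_jZ)\ge1/\sqrt s\ge h_j/X$. Together with $\langle d,h\rangle=X^2$, this yields
$$X(h^\tau)+Z(h^\tau)\le X+Z-\tau X+O(\tau^2).$$
By (2.6), it follows that
$$F(h^\tau)\le-\lambda-2\tau\big[aX^2-\theta XZ-(a+\theta)X^2+\theta X(X+Z)\big]+O(\tau^2).$$
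The bracket is zero. On the other hand, minimality gives
$$F(h^\tau)\ge-\lambda\|h^\tau\|_2^2=-\lambda+2\lambda\tau X^2+O(\tau^2).$$
These two estimates contradict each other for small $\tau$. □

Next we show that the subtracted norm affects only the coefficient of the signal tail in the usual $\ell_r$ cone inequality. This removes the term $\alpha\|h\|_1^r$ of [5, Lemma 2.3], which is the source of the dependence on $n$ in (1.3). Truncation and splitting of entries were used by Tran and Webster [12] for exact recovery. We allow any $\ell_q$ norm in the subtracted term.

**Lemma 2.3.** *Let $0<r\le1\le q<\infty$ and $0\le\alpha\le1$. Put $P_q(z)=\|z\|_r^r-\alpha\|z\|_q^r$, and assume $\kappa:=1-\alpha\frac rq s^{r/q-1}>0$. Suppose $P_q(\hat x)\le P_q(x)$. If $T$ and $S$ are leading sets of $x$ and $h=\hat x-x$ respectively, then*
$$\|h_{S^c}\|_r^r\le\|h_S\|_r^r+(1+1/\kappa)\|x_{T^c}\|_r^r.\tag{2.7}$$

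*Proof.* Write $M=\|h_S\|_r^r$, $\sigma=\|x_{T^c}\|_r^r$ and $t=\min_{i\in S}|h_i|$. We may assume $\|h_{S^c}\|_r^r>M+\sigma$. Define
$$b_j=\min(|\hat x_j|,t)\quad(j\notin T),\qquad f_i=\min(|x_i|,|h_i|),\quad c_i=|x_i|-f_i\quad(i\in T).$$
Put $B=\|b\|_r^r$ and $L=\|f\|_r^r$, and note that $L\le M$.

We have $\sum_j\min(|h_j|,t)^r=st^r+\|h_{S^c}\|_r^r$, and the indices in $T$ contribute at most $st^r$ to this sum. For $j\notin T$, we have $\min(|h_j|,t)^r\le b_j^r+|x_j|^r$. Hence
$$B\ge\|h_{S^c}\|_r^r-\sigma>M.\tag{2.8}$$

The function $P_q$ is nondecreasing in the modulus of each entry, because for $z_i>0$
$$\partial_iP_q(z)=rz_i^{r-1}\big(1-\alpha(z_i/\|z\|_q)^{q-r}\big)\ge0.$$
Let $\Phi(u)=(\|c\|_q^q+u^{q/r})^{r/q}$, which is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Since $c_i\le|\hat x_i|$ and $|x_i|=c_i+f_i$ on $T$,
$$\|c\|_r^r+B-\alpha\Phi(\|b\|_q^r)\le P_q(\hat x)\le P_q(x)\le\|c\|_r^r+L+\sigma-\alpha\Phi(\|f\|_q^r).$$
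Hölder's inequality gives $\|f\|_q^r\ge s^{r/q-1}L$. From $t^r\le M/s$ and the weighted arithmetic–geometric mean inequality,
$$\|b\|_q^r\le(t^{q-r}B)^{r/q}\le s^{r/q-1}M^{1-r/q}B^{r/q}\le s^{r/q-1}\Big(M+\frac rq(B-M)\Big).$$
Combining these estimates,
$$(B-M)+(M-L)\le\sigma+\alpha s^{r/q-1}\Big[(M-L)+\frac rq(B-M)\Big].$$
As $\alpha s^{r/q-1}\le1$, we obtain $\kappa(B-M)\le\sigma$. With (2.8), this proves (2.7). □

The last lemma separates the noise term from the approximation term without losing a factor in either.

**Lemma 2.4.** *Let $1\le k\le\beta$, $X\ge0$ and $t>0$. Put $H=\sqrt{X^2+kt^2}$ and $Q=\theta(\beta-k)H^2+\theta k(X-t)_+^2$. Then*
$$H^r\le\Big(\frac Q\Lambda\Big)^{r/2}+\frac{(\beta+1)^{r/2}}{\beta-1}\,(kt^r-X^r)_+.\tag{2.9}$$

*Proof.* By homogeneity, take $t=1$. Set
$$X_1=k^{1/r},\qquad H_0=\sqrt{1+k},\qquad H_1=\sqrt{X_1^2+k},\qquad p=\frac{k-1}{\beta-1}\in[0,1].$$
Then $Q/H^2=\theta(\beta-k)+\theta k\psi_k(X)^2$, and $\theta(\beta-k)=(1-p)g\ge(1-p)\Lambda$.

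If $X\ge X_1$, then $Q\ge\Lambda H^2$ by (2.1), and (2.9) holds. If $X\le1$, then $H\le H_0$, and the right side of (2.9) is at least $(1-p)^{r/2}H^r+pH_0^r\ge H^r$.

Now let $1<X<X_1$. Put $\xi=\psi_k(X)/\psi_k(X_1)$ and $\omega=(X^r-1)/(k-1)$, both in $[0,1]$. By (2.1),
$$\frac Q{\Lambda H^2}\ge(1-\xi^2)(1-p)+\xi^2=1-p+p\xi^2.$$
Concavity of $u\mapsto u^{r/2}$ gives $(Q/\Lambda)^{r/2}\ge(1-p)H^r+p(\xi H)^r$.

The function $(u^r-1)/(u-1)^r$ is nondecreasing for $u>1$, since its derivative is $r(1-u^{r-1})/(u-1)^{r+1}$. Thus
$$(\xi H)^r=\Big(\frac{X-1}{X_1-1}\Big)^rH_1^r\ge\omega H_1^r.$$
The last term of (2.9) is at least $p(1-\omega)H_0^r$. So the right side of (2.9) is at least
$$(1-p)H^r+p\big[\omega H_1^r+(1-\omega)H_0^r\big].$$
Finally, $u\mapsto(u^{2/r}+k)^{r/2}$ is convex and $X^r=\omega k+(1-\omega)$. Hence the bracket is at least $H^r$. □

## 3 Main results

Call $\hat x$ *admissible* if
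$$\|A\hat x-y\|_2\le\epsilon\qquad\text{and}\qquad P(\hat x)\le P(x).$$
When $\|e\|_2\le\epsilon$, every solution of (1.2) is admissible. Set
$$\gamma=1+\frac1{1-\alpha rs^{r-1}}\quad\text{if }r<1,\qquad\gamma=2\quad\text{if }r=1.$$
Thus $\gamma=2$ when $\alpha=0$, and in every case $\gamma\to2$ as $s\to\infty$.

**Theorem 3.1.** *Consider (1.1) with $\|e\|_2\le\eta$, and let $T$ be a leading set of $x$. Suppose $\delta_s\le\delta$ and $\theta_{s,s}\le\theta$, where $\theta>0$ and*
$$g=1-\delta-\theta>0.\tag{3.1}$$
*Then every admissible $\hat x$ satisfies*
$$\|\hat x-x\|_2^r\le\Big(C_1\frac{\|x_{T^c}\|_r}{s^{1/r-1/2}}\Big)^r+\big(C_2(\epsilon+\eta)\big)^r,\tag{3.2}$$
*where, with $\Lambda$ as in (2.1),*
$$C_1=\sqrt{\frac{1-\delta+\theta}{\theta}}\,\Big(\frac{\gamma\theta}g\Big)^{1/r},\qquad C_2=\Lambda^{-1/2}.$$
*Moreover,*
$$\frac{\sqrt{g+2r^2\theta}}{\sqrt3\,g}\le C_2\le\frac{\sqrt{g+2r^2\theta}}g,\tag{3.3}$$
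*with equality on the right when $r=1$.*

In particular, if $\delta_s+\theta_{s,s}<1$ and $\epsilon=\eta=0$, then (1.2) recovers every $s$-sparse signal exactly. The theorem also shows that the admissible set is compact, so (1.2) has a solution whenever $\|e\|_2\le\epsilon$.

The next theorem gives matching lower bounds when $\theta\le2\delta$. This restriction is natural, because $\theta_{s,s}\le2\delta_s$ for every matrix and every even $s$ [4, Lemma 3.1].

**Theorem 3.2.** *Fix $r,\alpha$ and numbers $\delta,\theta$ with $0<\theta\le2\delta$ and $\delta+\theta<1$. Each of the following occurs for matrices with $m<n$, $\delta_s=\delta$ and $\theta_{s,s}=\theta$.*

*(i) There are instances with $s\to\infty$ and $\epsilon=\eta=0$ in which (1.2) has a unique solution $\hat x$, and*
$$\frac{\|\hat x-x\|_2}{C_1s^{1/2-1/r}\|x_{T^c}\|_r}\to1.$$

*(ii) For any $\epsilon,\eta\ge0$ with $\epsilon+\eta>0$, there are instances with $s\to\infty$, $s$-sparse $x$, $\|e\|_2=\eta$ and admissible $\hat x$ such that*
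$$\|\hat x-x\|_2\to C_2(\epsilon+\eta).$$

*(iii) For arbitrarily large $s$, there is an instance with $s$-sparse $x$ and $\|e\|_2=\eta=\epsilon>0$ in which a solution of (1.2) satisfies $\|\hat x-x\|_2\ge c_0C_2(\epsilon+\eta)$. Here $c_0>0$ is an absolute constant, and one may take $c_0=1/12800$.*

**Remark 3.3.** Whenever the denominator in (1.3) is positive, $\nu(s)\ge1$, with equality only for $r=1$ and $\alpha=0$. So (3.1) is strictly weaker in every other case. By [4], the bound $1$ on $\delta_s+\theta_{s,s}$ cannot be raised for any recovery method. An additive estimate of the form used in [5] follows from (3.2) on multiplying both constants by $2^{1/r-1}$.

**Remark 3.4.** For $r=1$, Theorem 2.2 of [4] gives (3.2) with the constants $2\sqrt2\,\theta/g+2$ and $\sqrt{2(1+\delta)}/g$. Both of ours are smaller:
$$C_1=\frac{2\sqrt{\theta(2\theta+g)}}g\le\frac{2\sqrt2\,\theta}g+\frac1{\sqrt2},\qquad C_2=\frac{\sqrt{1-\delta+\theta}}g.$$
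The noise constant of [5] is never below that of [4], whereas the upper bound in (3.3) improves as $r$ decreases. For example, let $\delta=0.4$ and $\theta=0.5$. The noise constant of [4] exceeds $16.7$. Ours is below $10.5$ for $r=1$, and below $6$ for $r=1/2$, where (1.3) does not apply.

**Remark 3.5.** Consider $s$-sparse signals with $\epsilon=\eta$, under the assumptions of Theorem 3.2. The two theorems show that the worst error of solutions of (1.2), over all $s$ and $A$, is within absolute factors of
$$\Big(\frac1{\sqrt g}+\frac{r\sqrt\theta}g\Big)\epsilon.$$
The proof of part (iii) also shows that every method has worst error at least $\epsilon/\sqrt g$. Thus non-convexity cannot improve the threshold, but it reduces the amplification of noise near the threshold. For $r\le\sqrt g$, the worst error of (1.2) is within a factor $2\sqrt3$ of the best achievable by any method.

**Remark 3.6.** For even $s$, the condition $\delta_s<1/3$ implies $\delta_s+\theta_{s,s}<1$. If $A$ has unit columns and mutual coherence $\mu$, then $\delta_s\le(s-1)\mu$ and $\theta_{s,s}\le s\mu$, so $\mu<1/(2s-1)$ also suffices. These conditions improve the corresponding ones in [5, Remarks 3.2 and 3.3]. The restriction $\alpha^{1/r}\sqrt n<1$ of [8] is not needed.

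**Remark 3.7.** The penalty enters the proof of Theorem 3.1 only through Lemma 2.3. The theorem therefore holds for $P_q$ whenever $\kappa>0$, with $\gamma=1+1/\kappa$. For $\ell_1-\ell_2$ minimization, this replaces the condition $\delta_s+\frac{\sqrt s+\sqrt2-1}{\sqrt s-1}\theta_{s,s}<1$ of [9] by $\delta_s+\theta_{s,s}<1$.

## 4 Proofs

Both proofs use the identity
$$(a+\theta)(X^2+kt^2)-\theta(X+kt)^2=\theta(\beta-k)(X^2+kt^2)+\theta k(X-t)^2.\tag{4.1}$$

**Proof of Theorem 3.1.** Let $h=\hat x-x$, so that $\|Ah\|_2\le\epsilon+\eta$. For a leading set $S$ of $h$, put
$$X=\|h_S\|_2,\qquad Y=\|h_{S^c}\|_2,\qquad Z=N(h_{S^c}),\qquad D=\gamma s^{r/2-1}\|x_{T^c}\|_r^r.$$
If $Y=0$, then $\|Ah\|_2^2\ge a\|h\|_2^2\ge\Lambda\|h\|_2^2$, and (3.2) holds. Assume $Y>0$.

Apply Lemma 2.3 with $q=1$. When $r=1$, apply it with $\alpha=0$, which is allowed because $P=(1-\alpha)\|\cdot\|_1$. Together with Hölder's inequality, this gives
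$$\|h_{S^c}\|_r^r\le s^{1-r/2}(X^r+D)=s\rho^r,\qquad\rho:=\frac{(X^r+D)^{1/r}}{\sqrt s}.$$
Also $\|h_{S^c}\|_\infty\le X/\sqrt s\le\rho$. By Lemma 2.1(b),
$$Z^{2-r}\le(X^r+D)\,Y^{2-2r}.\tag{4.2}$$

Define
$$k=\min\{Z^2/Y^2,\ \beta\}\in[1,\beta],\qquad t=Z/k,$$
and let $H$ and $Q$ be as in Lemma 2.4. Since $kt^2=Z^2/k\ge Y^2$, we have $H\ge\|h\|_2$. By (4.2),
$$kt^r=k^{1-r}Z^r\le Z^{2-r}/Y^{2-2r}\le X^r+D.$$

We claim that $Q\le\|Ah\|_2^2$. If $k<\beta$, then $H=\|h\|_2$, and the claim follows from (2.4) and (4.1). If $k=\beta$, then $aX-\theta Z=a(X-t)$, and (2.3) gives $\|Ah\|_2^2\ge a(X-t)_+^2=Q$.

Lemma 2.4 now yields
$$\|h\|_2^r\le H^r\le\Lambda^{-r/2}(\epsilon+\eta)^r+\frac{(\beta+1)^{r/2}}{\beta-1}\,D.$$
Since $\beta-1=g/\theta$, this is (3.2).

It remains to prove (3.3). Write $k=1+u$ with $0\le u\le g/\theta$. Bernoulli's inequality gives $k^{1/r}\ge1+u/r$, and the Cauchy–Schwarz inequality gives $(r+u)^2\le k(r^2+u)$. Hence
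$$k\,\psi_k(k^{1/r})^2\ge\frac{ku^2}{(r+u)^2+kr^2}\ge\frac{u^2}{u+2r^2}.$$
Therefore
$$\Lambda\ge\min_{0\le u\le g/\theta}\Big(g-\frac{2r^2\theta u}{u+2r^2}\Big)=\frac{g^2}{g+2r^2\theta},$$
with equality throughout when $r=1$.

In the other direction, take $k=\beta$ in (2.1). Since $1/\beta=1-g/a$, Bernoulli's inequality gives
$$\Lambda\le a(1-\beta^{-1/r})^2\le\frac{g^2}{ar^2}\le\frac{g^2}{\theta r^2}.$$
Together with $\Lambda\le g$, this shows $3/\Lambda\ge1/g+2r^2\theta/g^2$. □

**Proof of Theorem 3.2.** We use a scaled projection with a one-dimensional kernel, following the counterexamples of Cai and Zhang [4, 15].

Let $n=\lfloor s(1+\beta)\rfloor+1\ge2s+1$. Choose $w=(1,\dots,1,w_n)$ with $0\le w_n<1$ and $\|w\|_2^2=s(1+\beta)$. Let $A\in\mathbb R^{(n-1)\times n}$ be $\sqrt{a+\theta}$ times a matrix whose rows form an orthonormal basis of $w^\perp$. Then
$$A^\top A=(a+\theta)I-\frac\theta s\,ww^\top.\tag{4.3}$$
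For $s$-sparse $z$ we have $\langle w,z\rangle^2\le s\|z\|_2^2$, with equality for indicators of $s$-element subsets of $\{1,\dots,n-1\}$. Also $a+\theta\le1+\delta$. Hence $\delta_s=\delta$ and $\theta_{s,s}=\theta$.

Below, $[i,j]$ denotes an interval of integers. The value of $P$ on an indicator of $j$ indices is $\varphi(j)=j-\alpha j^r$, which is strictly increasing for $j\ge1$.

*Part (i).* Let $l=\lfloor n/2\rfloor+1$, $x=\mathbf 1_{[1,l]}$ and $x'=x-w$. These two vectors have disjoint supports. The vector $x'$ has at most $l-1$ nonzero entries, each of modulus at most $1$. By monotonicity of $P$,
$$0\le P(x')\le\varphi(l-1)<P(x).$$
The feasible points are $(1-\lambda)x+\lambda x'$ with $\lambda\in\mathbb R$. Subadditivity of $u\mapsto u^r$ gives, for $\lambda\ne1$,
$$P\big((1-\lambda)x+\lambda x'\big)\ge|1-\lambda|^rP(x)+|\lambda|^rP(x')>P(x').$$
So $\hat x=x'$ is the unique solution. Now
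$$\|\hat x-x\|_2=\sqrt{s(1+\beta)},\qquad\|x_{T^c}\|_r^r=l-s=\frac{s(\beta-1)}2+O(1).$$
Since $\gamma\to2$, part (i) follows.

*Part (ii).* Let $k$ attain the minimum in (2.1). For $s\ge2$, set
$$K=\lfloor ks\rfloor,\qquad\xi=\Big(\frac{\varphi(K)}{\varphi(s)}\Big)^{1/r},\qquad x=\xi\,\mathbf 1_{[1,s]},\qquad\hat x=-\mathbf 1_{[s+1,s+K]}.$$
Then $s+K\le n-1$, $P(\hat x)=P(x)$ and $\xi\to k^{1/r}$. By (4.3) and (4.1), the vector $h=\hat x-x$ satisfies
$$\frac{\|Ah\|_2^2}{\|h\|_2^2}=a+\theta-\theta\,\frac{(\xi+K/s)^2}{\xi^2+K/s}\to\Lambda.$$
Rescale $x$ and $\hat x$ by a common factor so that $\|Ah\|_2=\epsilon+\eta$, and take $e=\frac\eta{\epsilon+\eta}Ah$. Then $\hat x$ is admissible, which proves (ii).

*Part (iii).* The $s$-sparse vectors $x=\mathbf 1_{[1,s]}$ and $x'=-\mathbf 1_{[s+1,2s]}$ satisfy $\|A(x-x')\|_2^2=2sg$. Each produces $y=A(x+x')/2$ with noise of norm $\epsilon=\sqrt{2sg}/2$. Any estimate is at distance at least $\sqrt{2s}/2=\epsilon/\sqrt g$ from one of them.

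Put $u=g/\theta=\beta-1$. If $u\ge r^2/100$, then $C_2\le\sqrt{201/g}$ by (3.3), and (iii) follows. Assume from now on that $u<r^2/100$.

For $k\in[1,\beta]$, define $\tau\ge0$ by
$$\tau^2=(1+1/\beta)\,k\,(1-k/\beta).$$
This vanishes at $k=\beta$. At $k=1$ it equals $1-\beta^{-2}\ge u>(5u/r)^2$. We can therefore fix a rational $k\in(1,\beta)$ with $4u/r\le\tau\le5u/r$. Writing $b=k/\beta$, we have
$$\tau\le r/20,\qquad k\le1+r\tau/4,\qquad1-\tau^2\le b\le1.$$

Take $s$ large with $K=ks$ an integer. Let $A'$ be the positive semidefinite square root of the leading $(s+K)\times(s+K)$ block of (4.3). It has the same RIC and ROC as $A$. Write each $z\in\mathbb R^{s+K}$ as
$$z=p\,\mathbf 1_{[1,s]}-t\,\mathbf 1_{[s+1,s+K]}+\zeta,$$
where $\zeta$ sums to zero on each of the two blocks. Take $y=-A'\mathbf 1_{[s+1,s+K]}$ and $\epsilon=\tau\sqrt{as}$. Expanding the square shows that $\|A'z-y\|_2\le\epsilon$ is equivalent to
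$$\big(p-b(1-t)\big)^2+\frac{a+\theta}{as}\|\zeta\|_2^2\le\tau^2(2t-t^2).\tag{4.4}$$
The signal $x=b\,\mathbf 1_{[1,s]}$ gives equality in (4.4), so its noise has norm $\epsilon$. The point $z^*=-(1-3\tau/4)\mathbf 1_{[s+1,s+K]}$ also satisfies (4.4), and
$$\|z^*\|_r^r\le s(1+r\tau/4)(1-3r\tau/4)\le s(1-r\tau/2).\tag{4.5}$$

We show that no feasible $z$ with $t\le1/800$ is a solution. For such $z$, (4.4) gives
$$t\ge0,\qquad\|\zeta\|_2^2\le s\tau^2/400,\qquad|p-(1-t)|\le\tau/20+\tau^2\le\tau/10.$$
In particular, $\|z\|_1\le2s$ and $(p-1)^2\le t+\tau^2/50$.

On the first block we use
$$|v|^r\ge1+r(v-1)-(1-r)(v-1)^2\qquad(v\in\mathbb R).$$
The right side equals $v\,[1+(r-1)(v-1)]$. So the inequality is clear for $v\le0$, and for $v>0$ it follows from convexity of $v^{r-1}$. On the second block we use
$$|t-\zeta_j|^r\ge\min(t-\zeta_j,1)\ge t-\zeta_j-\zeta_j^2.$$
Summing over both blocks gives
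$$\|z\|_r^r\ge s\Big(1-t-\frac{r\tau}{10}-\frac{\tau^2}{50}\Big)+Kt-\|\zeta\|_2^2\ge s(1-r\tau/4).$$
If $r=1$, this and (4.5) give $P(z)>P(z^*)$. If $r<1$, they give $P(z)-P(z^*)\ge sr\tau/4-(2s)^r$, which is positive for large $s$.

Every solution therefore has $t>1/800$, and so $\|\hat x-x\|_2\ge\sqrt s/800$. On the other hand, (3.3) gives
$$C_2\epsilon\le\frac{\sqrt{\beta(u+2r^2)}}u\,\tau\sqrt s\le8\sqrt s.$$
This proves the required inequality for $A'$.

To obtain $m<n$, use the block diagonal matrix $\operatorname{diag}(A',A)$ and pad $x$ and $y$ with zeros. The RIC is unchanged, and so is the ROC, by the Cauchy–Schwarz inequality. Setting the added coordinates of a feasible point to zero preserves feasibility and does not increase $P$. Hence the padded $\hat x$ is still a solution. □

## 5 Conclusion

Weighted $\ell_r-\ell_1$ minimization is stable and robust under the sharp condition $\delta_s+\theta_{s,s}<1$, with no restriction on the ambient dimension. For $0<\theta\le2\delta$, neither constant in (3.2) can be improved for admissible points in the limit $s\to\infty$. For global minimizers, the approximation constant is exact in that limit, while the noise constant is determined only up to an absolute factor. Its exact value for global minimizers, and the best constants for each fixed $s$, are not settled here.
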